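# An Additive Approximation Scheme for Markov Decision Processes with Many Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study finite Markov decision processes over a finite horizon with $m$ risk constraints, each on its own cumulative cost. Such constraints need not be convex, and the usual state augmentation is exponential in $m$. We show that for every fixed additive tolerance $\varepsilon$, measured against a pathwise bound on the total size of the costs, the problem can be solved in time polynomial in $m$ and in the size of the model. A given reward target is met exactly, and each constraint is met up to $\varepsilon$. The degree of the polynomial is $\tilde O(1/(\alpha\varepsilon^2))$ for Conditional Value-at-Risk at tail levels at least $\alpha$. It is $\tilde O(\varepsilon^{-2})$ for Lipschitz law-invariant convex risk measures, and $\tilde O(\varepsilon^{-d-2})$ for arbitrary Wasserstein-Lipschitz constraints on joint laws of $d$ costs. Under the Exponential Time Hypothesis, none of these three exponents can be lowered by a power of $1/\varepsilon$.

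**Index Terms**—Constrained Markov decision processes; Risk measures; Occupation measures; Approximation schemes.

## I. INTRODUCTION

Constrained Markov decision processes (MDPs) are well understood when every constraint is an expectation. The occupation measure turns the problem into a linear program, and one more constraint is one more row [1]. Borkar and Jain [2] called for a theory that handles more general constraints. They maximized expected reward under one bound on the Conditional Value-at-Risk (CVaR) of a cumulative cost. Their method adds that cost to the state, and iterates on the Value-at-Risk (VaR) threshold and on a Lagrange multiplier.

Their motivating example is a re-insurer, who in practice has a limit for every line of business and every region. Can risk constraints, like expectation constraints, be imposed in large numbers?

There are two obstacles. First, $m$ cumulative costs require $m$ extra state coordinates. Second, CVaR is concave in the law of the cost, so an upper bound on it is not a convex constraint. For example, the constant $1/2$ and a Bernoulli$(1/4)$ variable both have CVaR $1/2$ at level $1/2$, while their equal mixture has CVaR $5/8$. The feasible set is a union of convex pieces, one for each vector of $m$ thresholds. Either obstacle makes the direct approach exponential in $m$.

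We remove both obstacles, for any fixed additive tolerance $\varepsilon$ on normalized costs.

To remove the first, the controller keeps a short random sample of the costs incurred so far. This sample records all $m$ cumulative costs at once, up to zero-mean noise.

To remove the second, we maximize an entropy over the occupation measures of the sampled process, and branch on a constraint only if the maximizer violates it. Each branching lowers the maximum entropy by a definite amount, so the depth of the search does not depend on $m$. The main estimate shows that CVaR at level $\alpha$ cannot move by $\varepsilon$ without an entropy loss of about $\alpha\varepsilon^2$. For this, the entropy must combine all dyadic sample sizes.

The method needs no convexity of the constraints, and applies to any Lipschitz functional of the law. We also prove that its exponents are essentially optimal under the Exponential Time Hypothesis (ETH).

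**Literature overview of MDPs with risk constraints**

The threshold representation of CVaR [3] and state augmentation underlie the dynamic programming, convex analytic and policy gradient methods of [4], [5], [6]. They also underlie the treatments of spectral risk in [7], [8], [9]. Applied to $m$ different costs, these methods carry one state coordinate per cost.

The closest approximation result is due to McMahan [10]. It gives polynomial-time bicriteria approximations for a constant number of expectation, chance or almost-sure constraints. Multiple percentile constraints are studied in [11]. Křetínský and Meggendorfer [12] prove NP-hardness of exact feasibility for multi-dimensional CVaR constraints. We know of no earlier approximation scheme that is polynomial in the number of CVaR constraints on cumulative costs.

Several of our tools have precedents. Sparsification by sampling is familiar from game theory [13]. Karnin et al. [14] solve a nonconvex margin problem by enumerating the possible mistakes of a learning algorithm. Maximum entropy is a standard progress measure in boosting [15], and the dyadic decomposition is a form of chaining [16]. Our lower bounds start from the hardness results of [17], [18], and use hypercube routing [19] as in probabilistically checkable proofs [20].

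Section II states the problem and the two theorems. Section III develops the sample and the entropy. Section IV gives the algorithm, Section V proves the lower bounds, and Section VI discusses what remains open.

## II. PROBLEM FORMULATION

Let the state space $\mathcal X$ and control space $\mathcal U$ be finite, and let $X_0$ be fixed. At time $t=0,\dots,T$ the controller chooses $U_t$ from a nonempty set $\mathcal U_t(X_t)$, and the next state has law $p_t(\cdot\mid X_t,U_t)$. Policies may randomize and may use the whole history. Write $Z_t=(t,X_t,U_t)$.

There is a reward $r(z)$, and there are costs $c_1(z),\dots,c_m(z)\in\mathbb R^d$, where $d$ is fixed. The cumulative costs are
$$Y_i=\sum_{t=0}^T c_i(Z_t).$$
All data are rational and listed explicitly, and $|I|$ denotes the input length. We use the maximum norm $|\cdot|$ on $\mathbb R^d$.

Put $w(z)=\max_i|c_i(z)|$. **Throughout, the unit of cost is chosen so that**
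$$\sum_{t=0}^T w(Z_t)\le 1\quad\text{on every possible trajectory.}\tag{1}$$
This holds for time averages of costs bounded by one. It also holds when at most $s$ steps incur any cost, and each such cost has size at most $1/s$.

The *profile* of $z$ is $a(z)=(c_1(z),\dots,c_m(z))/w(z)$, with $a(z)=0$ if $w(z)=0$. Let $\mathcal A$ consist of all profiles and $0$, and let $N=\max(2,|\mathcal A|)$. Then $N\le |I|$. If the costs are time-homogeneous up to a common positive factor depending on $t$, then $N\le|\mathcal X||\mathcal U|+1$.

For a real random variable $Y$ and $\alpha\in(0,1)$, the VaR and CVaR are
$$\beta_\alpha(Y)=\min\{\beta:\mathbb P(Y>\beta)\le\alpha\},\qquad 
\Xi_\alpha(Y)=\min_\beta\Big\{\beta+\tfrac1\alpha\mathbb E(Y-\beta)^+\Big\}.\tag{2}$$
The second minimum is attained at $\beta_\alpha(Y)$, and $\Xi_\alpha(Y)$ is the mean of the upper $\alpha$-fraction of the law [3].

A functional $\rho$ of finitely supported laws on $\mathbb R^d$ is *Lipschitz* if $|\rho(Y)-\rho(Y')|\le\mathbb E|Y-Y'|$ for every coupling. Equivalently, it is 1-Lipschitz for the Wasserstein distance $W_1$. Other Lipschitz constants are handled by rescaling $\rho$ and $\varepsilon$. We consider three classes of constraints.

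- $\mathsf C_\alpha$: here $d=1$ and $\rho_i=\Xi_{\alpha_i}$, with $\alpha_i\in[\alpha,1)$.
- $\mathsf R$: here $d=1$, and each $\rho_i$ is Lipschitz and risk-averse. The latter means that $\rho_i(Y)\le\rho_i(Y')$ whenever $\mathbb E(Y-\beta)^+\le\mathbb E(Y'-\beta)^+$ for all $\beta$.
- $\mathsf L_d$: each $\rho_i$ is an arbitrary Lipschitz functional.

Up to rescaling, $\mathsf R$ contains every Lipschitz law-invariant convex risk measure [21, Ch. 4], such as a spectral measure with bounded spectrum. The class $\mathsf L_d$ contains the $W_1$-distance to any nonempty set of laws. In these two classes, $\rho_i$ is given by an oracle that evaluates it to a requested accuracy, and we set $\alpha=1$ in all bounds.

Given $v,C_1,\dots,C_m$, the problem is to find a policy such that
$$\mathrm{rMDP}:\qquad \mathbb E\sum_{t=0}^T r(Z_t)\ge v,\qquad \rho_i(Y_i)\le C_i\quad(i=1,\dots,m).\tag{3}$$
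For $\varepsilon\in(0,1]$, an algorithm *$\varepsilon$-solves* (3) if it does one of two things. Either it reports correctly that (3) is infeasible, or it returns a policy with expected reward at least $v$ and $\rho_i(Y_i)\le C_i+\varepsilon$ for all $i$.

**Theorem 1:** Under (1), a deterministic algorithm $\varepsilon$-solves (3) in time
$$|I|^{O(1)}\,N^{O\left(E\log^4(2/(\alpha\varepsilon))\right)},\qquad 
E=\begin{cases}\alpha^{-1}\varepsilon^{-2}&\text{for }\mathsf C_\alpha,\\ \varepsilon^{-2}&\text{for }\mathsf R,\\ \varepsilon^{-d-2}&\text{for }\mathsf L_d.\end{cases}$$
The implied constants depend only on $d$. The returned policy uses only the time, the current state, and a list of $O(\varepsilon^{-2}\log(2/(\alpha\varepsilon)))$ profiles.

**Theorem 2:** Assume ETH, and consider one of the following cases:

1. the class $\mathsf C_{3/8}$ or $\mathsf R$, with $p=2$;
2. the class $\mathsf C_\alpha$ with $\alpha=\varepsilon^\theta$ for a fixed $\theta>0$, with $p=2+\theta$;
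3. the class $\mathsf L_d$, with $p=d+2$.

For no $\zeta>0$ and computable $f$ can an algorithm $\varepsilon$-solve all instances satisfying (1), for all $\varepsilon$, in time $f(\varepsilon)\,|I|^{O(\varepsilon^{-(p-\zeta)})}$.

## III. PRELIMINARIES

Let
$$\delta=1/\lceil 8/\varepsilon\rceil,\qquad L=\lceil A\log(2/(\alpha\varepsilon))\rceil,$$
and let $n=2^J$ be the least power of two with $n\ge100L/\delta^2$. We choose the constant $A=A(d)$ large enough that
$$J+1\le L,\qquad d(2J+5)e^{-L}\le\alpha\delta/6.\tag{4}$$

### A. A noisy record of all the costs

The controller maintains a list of profiles, initially empty. After choosing $U_t$, it uses a fresh coin to round $nw(Z_t)$ to an adjacent integer $\nu_t$ with conditional mean $nw(Z_t)$. It appends $\nu_t$ copies of $a(Z_t)$ to the list, discarding entries beyond the first $2n$. The state and the list together form an *augmented MDP*. Every policy of the augmented MDP can be executed in the original one.

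Pad the final list with zeros to length $2n$. Draw $W=(W^1,\dots,W^n)$ from its positions, independently and uniformly. Writing $W^j_i$ for the $i$th component of the profile $W^j$, set
$$S_{i,\ell}=\frac{2}{2^\ell}\sum_{j\le2^\ell}W_i^j,\qquad \ell=0,\dots,J.$$

Fix rationals $R_\ell$ with $7\sqrt{L/2^\ell}\le R_\ell\le8\sqrt{L/2^\ell}$. Let $V_{i,-1}=0$, and let $V_{i,\ell}$ be the coordinatewise projection of $S_{i,\ell}$ onto $V_{i,\ell-1}+[-R_\ell,R_\ell]^d$. Then $V_{i,\ell}$ is a function of $W^1,\dots,W^{2^\ell}$, and
$$V_{i,\ell}\in[-2,2]^d,\qquad |V_{i,\ell}-V_{i,\ell-1}|\le R_\ell.\tag{5}$$
Our substitute for $Y_i$ is $V_i:=V_{i,J}$. It is accurate even if the policy reacts to the list.

**Lemma 1:** For every policy of the augmented MDP and every $i$,
$$\mathbb P(|V_i-Y_i|>\delta/2)\le\alpha\delta/6,\qquad |\rho_i(V_i)-\rho_i(Y_i)|\le\delta.$$

*Proof:* Given the past and $Z_t$, the variable $\xi_t=\nu_t-nw(Z_t)$ is a centered Bernoulli variable with parameter $q\le nw(Z_t)$. For $|\lambda|\le1$, its conditional moment generating function is at most
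$$\exp\big(q(e^\lambda-1-\lambda)\big)\le\exp\big(\lambda^2nw(Z_t)\big).$$
Let $g$ be any real function with $|g|\le1$. The partial products of $\exp\big(\lambda g(Z_t)\xi_t-\lambda^2nw(Z_t)\big)$ then form a supermartingale. By (1) and Markov's inequality with $\lambda=s/2$,
$$\mathbb P\Big(\sum_t g(Z_t)\xi_t>ns\Big)\le e^{-ns^2/4},\qquad 0\le s\le2.\tag{6}$$

Taking $g=1$ and $s=1$ shows that entries are discarded with probability at most $e^{-n/4}\le e^{-L}$. Let $\bar S_i$ be $1/n$ times the sum of the $i$th components in the final list. If nothing is discarded, then
$$\bar S_i=Y_i+\frac1n\sum_t a_i(Z_t)\xi_t.$$
Apply (6) to each coordinate and each sign. The noise term exceeds $2\sqrt{L/n}$ in norm with probability at most $2de^{-L}$.

Given the list, $S_{i,\ell}$ is an average of $2^\ell$ independent variables in $[-2,2]^d$ with mean $\bar S_i$. By Hoeffding's inequality,
$$\mathbb P\big(|S_{i,\ell}-\bar S_i|>\sqrt{8L/2^\ell}\big)\le2de^{-L}.$$

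By (4), all these exceptional events together have probability at most $\alpha\delta/6$. Outside them, $|S_{i,\ell}-S_{i,\ell-1}|\le7\sqrt{L/2^\ell}$ for $\ell\ge1$. Also $|S_{i,0}|\le 2\le R_0$. Hence $V_{i,\ell}=S_{i,\ell}$ for every $\ell$, and
$$|V_i-Y_i|\le(2+\sqrt8)\sqrt{L/n}\le\delta/2.$$

Finally, $|V_i-Y_i|\le3$ always. By (2) or the Lipschitz property, the risks differ by at most $\delta/2+(3/\alpha)(\alpha\delta/6)=\delta$. ∎

The occupation measures of the augmented MDP form a polytope, described by flow equations in $|I|^{O(1)}N^{O(n)}$ variables. Every policy gives a point of this polytope, and every point is realized by a Markov policy of the augmented MDP [1]. The expected reward and the law of $W$ are linear in the occupation measure.

Let $\mathcal K_0$ be the polytope of laws of $W$ that arise from policies with expected reward at least $v$. For a law $P$ on $\mathcal A^n$, write $\rho_i(P)$ for the risk of $V_i$ under $P$.

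### B. A multiscale entropy

Let $P_\ell$ be the marginal of $P$ on the first $2^\ell$ coordinates. Let $\mathrm{Ent}$ denote Shannon entropy, and put
$$\Delta(p,q)=\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)},$$
with $0/0=0$. Define
$$H(P)=\sum_{\ell=0}^J2^{-\ell}\,\mathrm{Ent}(P_\ell),\qquad D(P,Q)=\sum_{\ell=0}^J2^{-\ell}\Delta(P_\ell,Q_\ell).$$
Since $\mathrm{Ent}(P_\ell)\le2^\ell\log N$,
$$0\le H\le L\log N.\tag{7}$$

**Lemma 2:** Let $\mathcal K$ be a compact convex set of laws, and let $P\in\mathcal K$ satisfy $H(P)\ge\max_{\mathcal K}H-\eta$. Then every $Q\in\mathcal K$ satisfies
$$H(Q)\le\max_{\mathcal K}H+\eta-D(P,Q)/2.$$

*Proof:* Apply $(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2$ pointwise, with $s=(p-q)/(p+q)$. This gives
$$2\,\mathrm{Ent}\big(\tfrac{p+q}2\big)-\mathrm{Ent}(p)-\mathrm{Ent}(q)\ge\Delta(p,q)/2.$$
Summing over the levels yields $H(Q)\le2H(\frac{P+Q}2)-H(P)-D(P,Q)/2$. The midpoint belongs to $\mathcal K$, and the claim follows. ∎

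Although $H$ has a small range, the associated quantity $D$ controls all the risks.

**Lemma 3:** Let $P,Q$ be laws on $\mathcal A^n$.

(a) For every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$,
$$|\mathbb E_Pf(V_i)-\mathbb E_Qf(V_i)|\le12L\sqrt{D(P,Q)}.$$

(b) In the class $\mathsf C_\alpha$,
$$|\rho_i(P)-\rho_i(Q)|\le64L\sqrt{D(P,Q)/\alpha}.$$

*Proof:* Write $\Delta_\ell=\Delta(P_\ell,Q_\ell)$. By Cauchy–Schwarz and (4),
$$\sum_\ell R_\ell\sqrt{\Delta_\ell}\le8\sqrt L\sum_\ell\sqrt{2^{-\ell}\Delta_\ell}\le8L\sqrt{D(P,Q)}.\tag{8}$$

(a) The increment $f(V_{i,\ell})-f(V_{i,\ell-1})$ depends on the first $2^\ell$ coordinates and is bounded by $R_\ell$. Its expectations under $P$ and $Q$ therefore differ by at most $R_\ell\|P_\ell-Q_\ell\|_1\le R_\ell\sqrt{2\Delta_\ell}$. Sum over $\ell$ and use (8).

(b) Since $\alpha_i\ge\alpha$, it suffices to treat $\alpha_i=\alpha$. Let $V,V'$ be real functions on a finite set with $|V-V'|\le R$. For a law $p$ on that set, let $\Phi(p)=\Xi_\alpha(V)-\Xi_\alpha(V')$, computed under $p$. We claim that
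$$|\Phi(p)-\Phi(q)|\le8R\sqrt{\Delta(p,q)/\alpha}.\tag{9}$$

Let $p_s=(1-s)p+sq$. By (2), each of the two CVaRs is a continuous, piecewise affine function of $s$. At an interior point of differentiability, its slope equals that of any affine function attaining the minimum in (2). Thus, for all but finitely many $s$,
$$\frac{d}{ds}\Phi(p_s)=\frac1\alpha\sum_x(q(x)-p(x))\,g(x),\qquad g=(V-\beta)^+-(V'-\beta')^+,$$
where $\beta,\beta'$ are the VaRs of $V,V'$ under $p_s$.

We have $|\beta-\beta'|\le R$, so $|g|\le2R$. Moreover, $g$ vanishes outside $\{V>\beta\}\cup\{V'>\beta'\}$, a set of $p_s$-probability at most $2\alpha$. Since $p_s\ge\min(s,1-s)(p+q)$, Cauchy–Schwarz gives
$$\Big|\frac d{ds}\Phi(p_s)\Big|\le\frac{2R\sqrt{2\alpha}}{\alpha}\sqrt{\frac{\Delta(p,q)}{\min(s,1-s)}}.$$
The integral of $\min(s,1-s)^{-1/2}$ over $[0,1]$ is $2\sqrt2$, which proves (9).

Now apply (9) to $V_{i,\ell},V_{i,\ell-1}$ and the laws $P_\ell,Q_\ell$. The sum over $\ell$ telescopes, and (8) gives the result. ∎

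## IV. AN OFFLINE BRANCHING ALGORITHM FOR THE RMDP PROBLEM

Let $\Gamma=\delta\mathbb Z\cap[-2,2]$ and
$$\kappa=\frac{\alpha\delta^2}{(64L)^2}.$$
Given a law $P$ and an index $i$, we define a family of linear inequalities in $Q$, called *cuts*.

For $\mathsf C_\alpha$, the cuts are
$$\beta+\tfrac1{\alpha_i}\mathbb E_Q(V_i-\beta)^+\le C_i+2\delta,\qquad\beta\in\Gamma.\tag{10}$$
For $\mathsf R$ and $\mathsf L_d$, they are
$$\mathbb E_Qf(V_i)\le\delta\big\lfloor\mathbb E_Pf(V_i)/\delta\big\rfloor-\delta,\qquad f\in\mathcal F.\tag{11}$$
For $\mathsf R$, the family $\mathcal F$ consists of the functions $(y-\beta)^+$ with $\beta\in\Gamma$. For $\mathsf L_d$, it consists of the functions
$$f_g(y)=\min_{x\in\Gamma^d}\big(g(x)+|y-x|\big),\qquad g:\Gamma^d\to\Gamma.$$
All these functions are 1-Lipschitz.

---

**Algorithm 1** bRMDP

Call Search$(\mathcal K_0)$. If the call returns, report that (3) is infeasible.

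Search$(\mathcal K)$:

1. If $\mathcal K$ is empty, return.
2. Find $P\in\mathcal K$, together with an occupation measure that produces it, such that $H(P)\ge\max_{\mathcal K}H-\kappa/4$.
3. Evaluate every $\rho_i(P)$ to within $\delta$. If each estimate is at most $C_i+6\delta$, output the policy of this occupation measure and halt.
4. Otherwise choose one $i$ whose estimate exceeds $C_i+6\delta$. For each cut of $(P,i)$, call Search on the part of $\mathcal K$ that satisfies it. Then return.

---

**Convergence Analysis:** Call $Q\in\mathcal K_0$ *good* if $\rho_i(Q)\le C_i+\delta$ for all $i$. By Lemma 1, a good law exists whenever (3) is feasible.

**Lemma 4:** Suppose that $\rho_i(P)>C_i+5\delta$. Then every good $Q$ satisfies some cut of $(P,i)$. Moreover, every $Q$ that satisfies such a cut has $D(P,Q)\ge\kappa$.

*Proof:* *Class $\mathsf C_\alpha$.* For a good $Q$, round the VaR of $V_i$ up to a point $\beta\in\Gamma$. This raises the expression minimized in (2) by at most $\delta$, so (10) holds. Conversely, (10) implies $\rho_i(Q)\le C_i+2\delta<\rho_i(P)-3\delta$. Lemma 3(b) then gives $D(P,Q)\ge\kappa$.

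In the other two classes, write $e(f)=\mathbb E_Pf(V_i)-\mathbb E_Qf(V_i)$. Inequality (11) implies $e(f)\ge\delta$, and then Lemma 3(a) gives $D(P,Q)\ge\kappa$. On the other hand, (11) holds whenever $e(f)\ge2\delta$. It remains to find such an $f\in\mathcal F$ when $Q$ is good, in which case
$$\rho_i(P)-\rho_i(Q)>4\delta.\tag{12}$$

*Class $\mathsf L_d$.* By (12) and Kantorovich–Rubinstein duality, some 1-Lipschitz $f$ with $f(0)=0$ has $e(f)>4\delta$. Take $g=\delta\lceil f/\delta\rceil$ on $\Gamma^d$. Then $f\le f_g\le f+2\delta$ on $[-2,2]^d$, so $e(f_g)>2\delta$.

*Class $\mathsf R$.* Suppose that $e((\cdot-\beta)^+)<2\delta$ for all $\beta\in\Gamma$. As a function of $\beta$, this difference is 1-Lipschitz, constant below $-2$, and zero above $2$. It is therefore at most $3\delta$ everywhere.

Let $V$ have the law of $V_i$ under $Q$. Put $V'=V+16\chi$, where $\chi$ is an independent Bernoulli$(\delta/4)$ variable. For $\beta\le2$ we have $(V+16-\beta)^+\ge(V-\beta)^++12$, and hence
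$$\mathbb E(V'-\beta)^+\ge\mathbb E_Q(V_i-\beta)^++3\delta\ge\mathbb E_P(V_i-\beta)^+.$$
For $\beta>2$, the last expectation is zero. Risk aversion and the Lipschitz property now give $\rho_i(P)\le\rho_i(V')\le\rho_i(Q)+4\delta$. This contradicts (12). ∎

*Proof of Theorem 1:* **Depth.** In step 4 we have $\rho_i(P)>C_i+5\delta$. By Lemmas 2 and 4, every nonempty child $\mathcal K'$ of a node $\mathcal K$ satisfies
$$\max_{\mathcal K'}H\le\max_{\mathcal K}H-\kappa/4.$$
By (7), the search tree has depth at most
$$1+\frac{4L\log N}{\kappa}=O\Big(\frac{L^3\log N}{\alpha\varepsilon^2}\Big).\tag{13}$$

**Correctness.** An output policy has expected reward at least $v$ and satisfies $\rho_i(P)\le C_i+7\delta$. By Lemma 1, $\rho_i(Y_i)\le C_i+8\delta\le C_i+\varepsilon$.

If (3) is feasible, the root contains a good law. By Lemma 4, a node containing that law either halts or has a child containing it. Since the tree is finite, the algorithm outputs a policy.

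**Running time.** The logarithm of the number of cuts at a node is $O(L)$ for $\mathsf C_\alpha$ and $\mathsf R$, and $O(L\varepsilon^{-d})$ for $\mathsf L_d$. By (13), there are $N^{O(EL^4)}$ nodes.

Each node is described by the flow equations, the reward constraint, and one cut for each ancestor. Because of the rounding in (11), the bit lengths of the cuts do not grow with the depth.

The function $H$ is a sum of at most $M=LN^n$ terms $-x\log x$, with weights at most one and arguments linear in the occupation measure. On $[0,1]$, replace $-x\log x$ by a minimum of $(M/\kappa)^{O(1)}$ rational affine functions, with uniform error at most $\kappa/(8M)$. A maximizer of the resulting objective meets the requirement of step 2. Thus steps 1 and 2 amount to one linear program of size $(|I|N^n/\kappa)^{O(1)}$. Step 3 consists of $m$ evaluations on laws with at most $N^n$ atoms. Since $n=O(L/\varepsilon^2)$, the stated bounds follow. ∎

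**Remarks.** (1) In the CVaR case, (13) bounds the number of VaR thresholds fixed along any branch. All the other constraints hold at the final law $P$ without having been imposed.

(2) If the risk constraints are feasible, bisection on $v$ gives a policy that meets them up to $\varepsilon$ and has reward at least the constrained optimum minus $2^{-b}$. The number of calls is polynomial in $|I|$ and $b$.

(3) The infinite-horizon discounted problem follows. Let $Y_i=(1-\gamma)\sum_t\gamma^tc_i(X_t,U_t)$ with $|c_i|\le1$, in a stationary model with discounted reward. Truncate at $T$ with $\gamma^{T+1}\le\varepsilon/3$, which changes each risk by at most $\varepsilon/3$. Add the optimal continuation value to the last reward, raise each $C_i$ by $\varepsilon/3$, and solve with tolerance $\varepsilon/3$. After time $T$, follow a reward-optimal policy. Here $N\le|\mathcal X||\mathcal U|+1$, so the dependence on $1/(1-\gamma)$ is a fixed polynomial.

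(4) Chance constraints $\mathbb P(Y_i>C_i)\le\alpha_i$, with $\alpha_i\ge\alpha$, need no branching. Add to $\mathcal K_0$ the rows $P(V_i>C_i+\delta/2)\le\alpha_i+\alpha\delta/6$. By Lemma 1 this is a relaxation, and each of its solutions satisfies $\mathbb P(Y_i>C_i+\varepsilon)\le(1+\varepsilon)\alpha_i$. The exponent of $N$ is only $O(\varepsilon^{-2}\log(2/(\alpha\varepsilon)))$.

## V. LOWER BOUNDS FOR FINITE RMDPs

A binary constraint satisfaction problem (2-CSP) has a variable with values in $\Sigma$ at each vertex of a loopless multigraph, and a binary relation on each edge. We use the following result.

**Proposition 1** ([17, Theorems 1.2 and 4.1]; see also [18]): Assume ETH. There are constants $g>0$ and $d_0$ such that, for no $\zeta>0$ and computable $f$, can an algorithm distinguish the following two cases in time $f(k)|\Sigma|^{O(k^{1-\zeta})}$, for 2-CSPs with $k$ edges and maximum degree at most $d_0$.

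- YES: some assignment satisfies all edges.
- NO: every assignment violates at least $gk$ edges.

The cited results concern instances with linearly many edges. The degree bound comes from the standard replacement of vertices by expanders with equality constraints [22, Section 4], which changes $k$ and $g$ by constant factors.

We may assume that $k$ is large and that every relation is nonempty. We first build an MDP in which separate random branches must agree with each other. We then enforce agreement by risk constraints. Throughout, $r=0$ and $v=0$.

### A. The MDP

Fix $B=2^b$ with $2\le B\le k$, and put
$$K=\big\lceil4(b+1)(d_0+1+2k/B)/g\big\rceil=\Theta(bk/B).$$
An *occurrence* is a pair $\omega=(e,x)$, where $x$ is an endpoint of the edge $e$. Give each edge and each vertex a label in $\{0,1\}^b$. At layer $\ell=0,\dots,b$, the *address* of $(e,x)$ consists of the first $\ell$ bits of the label of $x$ and the last $b-\ell$ bits of the label of $e$. The *group* $(\ell,s)$ contains the occurrences with address $s$ at layer $\ell$. There are $G=(b+1)B$ groups, some possibly empty.

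For independent uniform labels, the group containing a given occurrence at a given layer has expected size at most $d_0+1+2k/B$. By Markov's inequality and a union bound, a given edge has an occurrence in some group larger than $K$ with probability at most $g/2$. By exhaustive search, find labels for which at most $gk/2$ edges are of this kind, and delete those edges. Every group now has size at most $K$. In the NO case, every assignment still violates at least $gk/2$ edges.

A *filling* of a group assigns a symbol of $\Sigma$ to each of its occurrences, subject to two rules.

- At layer $0$, the two occurrences of an edge lie in one group, and their symbols must satisfy that edge.
- At layer $b$, all occurrences of a vertex lie in one group, and their symbols must be equal.

In the MDP, chance first selects one of the $G$ groups uniformly. One step is reserved for charging an offset that depends on the group. The controller then writes a filling of that group, one symbol per step, in at most $K$ steps. We order the occurrences so that those tied by a rule are consecutive. The rules can then be enforced through the admissible controls, with a state that records only the group and the last symbol. This MDP has size polynomial in $k$ and $|\Sigma|$.

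A policy determines a law of fillings for each group. For the analysis, draw one filling from each of these laws, independently. At each layer $\ell$, they combine into a map $\varphi_\ell$ from all occurrences to $\Sigma$.

A *link* is a triple $\lambda=(\ell,j,s)$ with $1\le\ell\le b$, $j\in\{0,1\}$ and $s\in\{0,1\}^b$. It joins the group $(\ell-1,s)$ to the group $(\ell,s')$, where $s'$ is $s$ with $j$ added to bit $\ell$. Let $\Omega_\lambda$ be the intersection of these two groups. For each $\ell$, the sets $\Omega_\lambda$ partition the occurrences.

Embed $\Sigma$ in a binary vector space of size at most $2|\Sigma|$. A *seed* consists of a vector $q$ in this space and a sign $\sigma_\omega$ for each occurrence. For each seed and link, define
$$F_\lambda=\frac1{4K}\sum_{\omega\in\Omega_\lambda}\sigma_\omega(-1)^{q\cdot\varphi_{\ell-1}(\omega)},\qquad 
F'_\lambda=\frac1{4K}\sum_{\omega\in\Omega_\lambda}\sigma_\omega(-1)^{q\cdot\varphi_{\ell}(\omega)}.$$
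Each of these is a cumulative cost within one group, with steps of size at most $1/(4K)$. Each lies in $[-1/4,1/4]$, and its square has average at most $1/(16K)$ over the seeds.

Fix a rational $\tau$ between half of $gk/(28bBK^{3/2})$ and that number. Then $\tau=\Theta(b^{-2}K^{-1/2})$.

**Lemma 5:** In the YES case, some deterministic policy has $F_\lambda=F'_\lambda$ for all links and seeds. In the NO case, under every policy, the average of $\mathbb E|F_\lambda-F'_\lambda|$ over links and seeds is at least $\tau$.

*Proof:* In the YES case, fill every group according to one satisfying assignment.

In the NO case, fix the fillings. The map $\varphi_0$ satisfies every edge, whereas $\varphi_b$ comes from an assignment to the vertices. They therefore differ on at least $gk/2$ occurrences. If $M_\lambda$ counts the occurrences in $\Omega_\lambda$ on which $\varphi_{\ell-1}$ and $\varphi_\ell$ differ, then $\sum_\lambda M_\lambda\ge gk/2$.

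For fixed $q$, the quantity $2K(F_\lambda-F'_\lambda)$ is a sum of $M\le K$ independent signs, where $M$ has average $M_\lambda/2$ over $q$. This sum has second moment $M$ and fourth moment at most $3M^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{M/3}\ge M/\sqrt{3K}$. Hence the average of $|F_\lambda-F'_\lambda|$ over seeds is at least $M_\lambda/(7K^{3/2})$. Average over the $2bB$ links, and then over the fillings. ∎

Both constructions below use offsets of norm at most $1/2$, so (1) holds. Both have $|I|\le2^{O(k)}|\Sigma|^{O(1)}$.

### B. CVaR constraints

**Lemma 6:** There are CVaR constraints at level $3/(2G)$ that are feasible in the YES case, and cannot be met up to $\varepsilon=\tau/16$ in the NO case.

*Proof:* For each seed and link, let $(F,F')$ be either ordering of $(F_\lambda,F'_\lambda)$. Introduce a cumulative cost $Y$ equal to

- $F$ in the group of $F$;
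- $1/2-F'/2$ in the group of $F'$;
- $-1/2$ in every other group.

The upper tail of mass $3/(2G)$ consists of the whole group of $F'$ and the upper half of the group of $F$. Therefore
$$\Xi_{3/(2G)}(Y)=\tfrac13+\tfrac13\big(\Xi_{1/2}(F)-\mathbb EF'\big).$$
Require this to be at most $1/3$. In the YES case, the policy of Lemma 5 meets every such constraint.

Now suppose that all the constraints hold up to $\varepsilon$. By (2), $\Xi_{1/2}(F)=\mathbb EF+\mu(F)$, where $\mu(F)=\min_\beta\mathbb E|F-\beta|$. The two orderings give
$$|\mathbb EF-\mathbb EF'|\le3\varepsilon,\qquad\mu(F)+\mu(F')\le6\varepsilon.$$
Since $\mathbb E|F-\mathbb EF|\le2\mu(F)$, and likewise for $F'$, we obtain $\mathbb E|F-F'|\le15\varepsilon<\tau$ for every seed and link. By Lemma 5, this is impossible in the NO case. ∎

### C. General Lipschitz constraints

A general constraint can test $B$ links at once, by placing them in different parts of the range of the cost. Let $h$ be the least multiple of $1/(4K)$ that is at least $1/(K\tau)$. Then $h=\Theta(b^2K^{-1/2})$.

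**Lemma 7:** Suppose that $\lfloor1/(10h)\rfloor^d\ge B$. There are constraints in $\mathsf L_d$ that are feasible in the YES case, and cannot be met up to $\varepsilon=\tau/(10(b+1))$ in the NO case. Their functional can be evaluated in time polynomial in the size of its argument, multiplied by a computable function of $k$.

*Proof:* Consider multisets of $G$ points of $(\frac1{4K}\mathbb Z\cap[-1,1])^d$ that are invariant under $y\mapsto-y$. Let $\rho$ be the $W_1$-distance to the set of uniform laws on these multisets. It is Lipschitz, and it can be evaluated by solving one transport problem per multiset.

Choose distinct points $y_s\in\{5h,10h,\dots\}^d\cap[0,1/2]^d$ for $s\in\{0,1\}^b$. Let $e_1$ be the first unit vector. For each seed and each pair $(\ell,j)$, introduce one cumulative cost $Y$. Abbreviating $F_s=F_{(\ell,j,s)}$ and $F'_s=F'_{(\ell,j,s)}$, we let $Y$ equal

- $y_s+F_se_1$ in the group of $F_s$;
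- $-y_s-F'_se_1$ in the group of $F'_s$;
- $0$ in every other group.

Require $\rho(Y)\le0$. In the YES case, the policy of Lemma 5 meets all these constraints.

Now suppose that all the constraints hold up to $\varepsilon$, and fix one of them. Let $\bar F_s,\bar F'_s$ be $F_s,F'_s$ clipped to $[-h,h]$, and let $\bar Y$ be the corresponding version of $Y$. We claim that
$$\frac1G\sum_s\mathbb E|\bar F_s-\bar F'_s|\le5\rho(\bar Y).\tag{14}$$

Take a closest multiset and an optimal transport from the law of $\bar Y$ to it. Let $O_s$ be the closed ball of radius $2h$ about $y_s$. Let $t_s$ be the transport cost of the mass that starts within $h$ of $y_s$ or of $-y_s$. Let $t'_s$ be the transport cost of the mass that ends in $O_s$. The points $0$ and $\pm y_s$ are pairwise at least $5h$ apart, so each of $\sum_st_s$ and $\sum_st'_s$ is at most $\rho(\bar Y)$. Count the points of the multiset in $O_s$, with multiplicity.

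- If there are none, then $t_s\ge h/G$. Hence $\mathbb E|\bar F_s-\bar F'_s|\le2h\le2Gt_s$.
- If there are at least two, then mass at least $1/G$ enters $O_s$ from a distance of at least $h$. Hence $\mathbb E|\bar F_s-\bar F'_s|\le2h\le2Gt'_s$.
- If there is exactly one, call it $y^*$. Then $-y^*$ is the only point in $-O_s$. Mass that starts at a point $y$ within $h$ of $y_s$ either goes to $y^*$ or travels at least $h\ge|y-y^*|/3$. The same holds around $-y_s$. The triangle inequality gives $\mathbb E|\bar F_s-\bar F'_s|\le3Gt_s$.

Summing over $s$ proves (14).

Let
$$\eta=\frac1B\sum_s\mathbb E\big(|F_s-\bar F_s|+|F'_s-\bar F'_s|\big).$$
Then $\rho(\bar Y)\le\varepsilon+\eta/(b+1)$, and (14) yields
$$\frac1B\sum_s\mathbb E|F_s-F'_s|\le5(b+1)\varepsilon+6\eta.$$
Since $(|F|-h)^+\le F^2/(4h)$, the average of $\eta$ over seeds is at most $1/(32Kh)\le\tau/32$. The average of $\mathbb E|F_\lambda-F'_\lambda|$ over all seeds and links is therefore at most $\tau/2+3\tau/16<\tau$. By Lemma 5, this is impossible in the NO case. ∎

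*Proof of Theorem 2:* An algorithm that $\varepsilon$-solves the instances of Lemma 6 or Lemma 7 distinguishes YES from NO. It remains to choose $B$. We may assume $\zeta<1$.

In case 1, take $B=2$. The level in Lemma 6 is then $3/8$, and $\varepsilon=\Theta(k^{-1/2})$. Since $\frac38\Xi_{3/8}$ belongs to $\mathsf R$, the same instances serve for $\mathsf R$ after rescaling.

In cases 2 and 3, write $p=2+\theta$, with $\theta=d$ in case 3. Fix a rational $\theta'$ with $\max(0,\theta-\zeta)<\theta'<\theta$, and take $B=\Theta(k^{\theta'/(2+\theta')})$. Then
$$1/\varepsilon=k^{1/(2+\theta')+o(1)},\qquad 1/h=k^{1/(2+\theta')+o(1)},\qquad G=k^{\theta'/(2+\theta')+o(1)}.$$
For large $k$, this gives $3/(2G)\ge\varepsilon^\theta$ in case 2, and the hypothesis of Lemma 7 in case 3.

In every case, $\varepsilon^{-(p-\zeta)}=O(k^{1-\zeta'})$ for some $\zeta'>0$. The supposed algorithm, including its oracle calls, would thus distinguish YES from NO in time $f'(k)|\Sigma|^{O(k^{1-\zeta'})}$ for a computable $f'$. This contradicts Proposition 1. ∎

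## VI. DISCUSSION AND FURTHER WORK

At a fixed additive tolerance, the occupation measure method extends to any number of Lipschitz constraints on the laws of cumulative costs, whether or not they are convex. The number of constraints enters the running time only through a fixed polynomial. The form of the constraints determines the exponent. For scalar costs, and under ETH, risk aversion saves one power of $1/\varepsilon$ in that exponent.

The results also bear on the choice between VaR and CVaR. In single-stage convex optimization, CVaR is the tractable one. With many constraints on an MDP, the order is reversed. The exponent for VaR constraints, relaxed as in Remark (4), grows logarithmically in $1/\alpha$. For CVaR it must grow almost linearly, in the sense of Theorem 2.

The scheme has limitations. Its tolerance is additive on the scale fixed by (1), so it says little about limits that are tiny on that scale. Its exponents are large, and for a few constraints direct state augmentation is preferable. We assume a known finite model, and do not treat the compact state spaces or the continuous cost noise of [2]. Natural next steps are relative error guarantees, the long-run average case, and a model-free version of the branching algorithm.

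## REFERENCES

[1] E. Altman, *Constrained Markov Decision Processes*, Chapman and Hall/CRC, 1999.

[2] V. Borkar and R. Jain, "Risk-constrained Markov decision processes," *Proc. IEEE Conference on Decision and Control*, 2010.

[3] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking and Finance*, 26(7), 2002.

[4] N. Bäuerle and J. Ott, "Markov decision processes with average-value-at-risk criteria," *Mathematical Methods of Operations Research*, 74(3), 2011.

[5] W. B. Haskell and R. Jain, "A convex analytic approach to risk-aware Markov decision processes," *SIAM Journal on Control and Optimization*, 53(3), 2015.

[6] Y. Chow, M. Ghavamzadeh, L. Janson and M. Pavone, "Risk-constrained reinforcement learning with percentile risk criteria," *Journal of Machine Learning Research*, 18(167), 2018.

[7] N. Bäuerle and A. Glauner, "Minimizing spectral risk measures applied to Markov decision processes," *Mathematical Methods of Operations Research*, 94(1), 2021.

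[8] D. Kim, T. Cho, S. Han, H. Chung, K. Lee and S. Oh, "Spectral-risk safe reinforcement learning with convergence guarantees," *Proc. NeurIPS*, 2024.

[9] K. Ren, T. Ni and M. Kamgarpour, "A unified approach to risk-constrained reinforcement learning," arXiv:2612.07728, 2026.

[10] J. McMahan, "Polynomial-time approximability of constrained reinforcement learning," *Proc. ICML*, 2025.

[11] M. Randour, J.-F. Raskin and O. Sankur, "Percentile queries in multi-dimensional Markov decision processes," *Formal Methods in System Design*, 50, 2017.

[12] J. Křetínský and T. Meggendorfer, "Conditional value-at-risk for reachability and mean payoff in Markov decision processes," *Proc. LICS*, 2018.

[13] R. J. Lipton, E. Markakis and A. Mehta, "Playing large games using simple strategies," *Proc. ACM Conference on Electronic Commerce*, 2003.

[14] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein, "Unsupervised SVMs: On the complexity of the furthest hyperplane problem," *Proc. COLT*, 2012.

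[15] M. K. Warmuth, J. Liao and G. Rätsch, "Totally corrective boosting algorithms that maximize the margin," *Proc. ICML*, 2006.

[16] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *Journal of Functional Analysis*, 1, 1967.

[17] V. Guruswami, B. Lin, X. Ren, Y. Sun and K. Wu, "Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH," arXiv:2404.08870.

[18] M. Bafna, Karthik C. S. and D. Minzer, "Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity," *Proc. STOC*, 2025.

[19] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," *Proc. STOC*, 1981.

[20] A. Polishchuk and D. A. Spielman, "Nearly-linear size holographic proofs," *Proc. STOC*, 1994.

[21] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 4th ed., De Gruyter, 2016.

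[22] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM*, 54(3), 2007.
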